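# Approximating the minimum bisection within $O(\sqrt{\log n\,\log(m/b)})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a graph with $n$ vertices and total edge weight $m$, whose minimum bisection has size $b$. We give a randomized polynomial-time algorithm that finds an exact bisection within ratio $O(\sqrt{\log n\,\log(m/b)})$ of optimal. This improves on Räcke's $O(\log n)$ ratio whenever $m/b=n^{o(1)}$. On the remaining instances the algorithm matches Räcke's ratio. The ratio is also $O(\sqrt{m/b})$, and on simple unweighted graphs it is $O(\sqrt{\log(n^2/b)\log(m/b)})$.

## 1 Introduction

The input is a graph $G(V,E)$ on an even number $n$ of vertices, with nonnegative edge weights that sum to $m$. The *size* of a cut $(S,V\setminus S)$ is the weight of the edges that cross it, and its *imbalance* is $\big||S|-n/2\big|$. A *bisection* is a cut of imbalance zero, and $b$ denotes the least size of a bisection.

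We say that bisection can be approximated within ratio $f$ if some randomized polynomial-time algorithm outputs, with high probability, a bisection of size at most $fb$.

Feige, Krauthgamer and Nissim [14] proved three such ratios:
$$O\big(\sqrt{m/b}\,\log n\big),\qquad O\big((n^2/b)^{1/3}\log^{4/3}n\big),\qquad O\big(\sqrt n\log n\big),$$
the second for unweighted graphs only. Räcke's $O(\log n)$ ratio [24] supersedes all three. Unlike the first two, however, it gains nothing from a large value of $b$. We ask how far below $\log n$ one can go when $b$ is large.

### 1.1 Why is exact balance expensive?

A cut of imbalance $k$ can be made into a bisection at cost $O(km/n)$, by moving vertices of low degree. An imbalance of about $nb/m$ is therefore harmless.

The difficulty lies in reaching this imbalance. Algorithms that repeatedly remove sparse cuts pay a factor proportional to $n/k$, which here is $m/b$. An arbitrary bisection already does that well. Algorithms that replace the graph by a tree can meet any cardinality constraint, but trees lose a factor of $\log n$. We show how to reach imbalance $k$ at a price that depends only logarithmically on $n/k$.

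### 1.2 Previous work

After [14], Feige and Krauthgamer [13] obtained a polylogarithmic ratio. Räcke [24] reduced it to $O(\log n)$, which to our knowledge is the best published ratio for general graphs.

Arora, Rao and Vazirani [4] find a cut of size $O(b\sqrt{\log n})$ with a constant fraction of the vertices on each side. Their algorithm yields imbalance $k$ at size $O(b(n/k)\sqrt{\log n})$, cf. [15]. Moving low-degree vertices then gives the ratio $O(\sqrt{m/b}\,\log^{1/4}n)$. Ratios of the form $O(\sqrt{\log n\log(1/\rho)})$ are known for cutting a graph into parts of about $\rho n$ vertices [20], and for cutting away one such part [5]. These results do not give exact cardinalities.

The closest work concerns large bisections. Guruswami, Makarychev, Raghavendra, Steurer and Zhou [17] obtain the ratio $O((m/b)^{2/3}\log(m/b))$. Raghavendra and Tan [26] obtain $O(\sqrt{m/b})$ in time $n^{\mathrm{poly}(m/b)}$, which is polynomial only for bounded $m/b$. Under the Small-Set Expansion Hypothesis, Raghavendra, Steurer and Tulsiani [25, Corollary 3.6] prove a matching lower bound for constant $m/b$, with balance measured by volume.

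Better guarantees are known under other assumptions. There is an approximation scheme for everywhere-dense graphs [2], and there are algorithms for graphs with few small Laplacian eigenvalues [18]. Unweighted instances can be solved exactly in time $2^{O(b)}n^{O(1)}$ [1, 21].

### 1.3 Our results

Throughout, $n\ge4$ and $b>0$.

**Theorem 1** *A randomized polynomial-time algorithm approximates bisection within $O(\log n)$, and simultaneously within each of these ratios:*

1. $O\big(\sqrt{\log n\,\log(m/b)}\big)$;
2. $O\big(\sqrt{m/b}\big)$;
3. $O\big(\sqrt{\log(n^2/b)\,\log(m/b)}\big)$, *provided that the graph is simple and all weights are at most 1.*

For example, if $b\ge m/\mathrm{polylog}\,n$, the first ratio is $O(\sqrt{\log n\log\log n})$. Exact balance then costs only a factor $\sqrt{\log\log n}$ more than the rough balance of [4]. The second ratio is that of [26], now in polynomial time for all values of $m/b$. The third is $O(\log(n^2/b))$, an exponential improvement in the dependence on $n^2/b$ over the second ratio of [14].

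We do not improve the worst-case ratio as a function of $n$ alone. When $m/b=n^{\Omega(1)}$, Theorem 1 gives only $O(\log n)$.

The main tool is a pseudo-approximation. Let $N=\min\{n,n^2/b\}$ if the graph is simple and all weights are at most 1, and let $N=n$ otherwise.

**Theorem 2** *Given $1/2\le k\le n/2$, one can find in randomized polynomial time a cut of imbalance at most $k$ and size $O(\alpha_kb)$, where*
$$\alpha_k=\log(n/k)+\min\Big\{\sqrt{m/b},\ \sqrt{\log N\,\log(n/k)}\Big\}.$$
*In particular, $\alpha_k=O(\sqrt{\log n\,\log(n/k)})$.*

For graphs with small separators, $m$ can be replaced by a much smaller quantity.

**Theorem 3** *Fix $0<\gamma<1$. Suppose that every induced subgraph on $t\ge2$ vertices has a cut of size at most $M(t/n)^\gamma$ with at least $t/3$ vertices on each side. Then bisection can be approximated within $O(\sqrt{\log n\,\log(2+M/b)})$, where the constant depends on $\gamma$.*

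For instance, subgraphs of the three-dimensional grid satisfy the hypothesis with $\gamma=2/3$ and $M=O(n^{2/3})$, cf. [23].

### 1.4 Techniques

We start with a metric from the semidefinite relaxation of [4] and build a tree over only $O(n^2/k^2)$ centers. The tree loses a factor $O(\log(n/k))$. A vertex descends the tree until no center is close to it. The vertices that stop at one node form a *cloud*.

Except at the last level, a cloud is scattered: each of its vertices has few others nearby. We do not try to discover how the optimum splits such a cloud. We only match the number of vertices that it puts on each side. To do so, we arrange the cloud on a circle so that a random arc of any prescribed length is cheap to cut away. Dynamic programming then chooses a side for each tree node and an arc for each cloud.

If the result is too expensive, we obtain a linear inequality that separates the current metric from that of the optimal bisection. The ellipsoid method then supplies a new metric.

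Several ingredients are borrowed:

- Charging cuts to tree edges, and choosing the tree against a metric, is Räcke's method [24]. Trees over a subset of terminals appear in [11].
- Our tree is built as in [6, 12], and the centers form a density net as in [8].
- Alternating between rounding and separation goes back at least to [7].
- The factor $\sqrt{\log n}$ comes from [4, 22, 9], in the form stated in [3].
- Lemma 1 is a variant of known partitioning tools [10, 20, 5], which we prove using the correlated sampling of [19].

The new step is the treatment of clouds by arcs, and its combination with the truncated tree so that the two losses add rather than multiply.

### 1.5 Conventions and notation

Logarithms are to base 2. The weight of a pair $uv$ is the rational number $c_{uv}$, which is zero for non-edges. We write $\deg(v)=\sum_uc_{uv}$, and $\delta(S)$ for the size of the cut $(S,V\setminus S)$. The case $b=0$ can be recognized and solved by dynamic programming over connected components.

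The algorithm uses a number $B$ with $2b\le B\le4b$. It tries all powers of two between the least positive weight and $4m$, and keeps the best result.

In the analysis, the two sides of a fixed optimal bisection are called blue and red. We set $d^*(u,v)=1$ if $u$ and $v$ have different colors, and $d^*(u,v)=0$ otherwise.

A function $d$ on pairs of vertices is *admissible* if:

- $d(u,v)=\|x_u-x_v\|^2/4$ for some unit vectors $x_v$;
- $d$ satisfies the triangle inequality;
- $\sum_{uv\in E}c_{uv}d(u,v)\le B$.

In particular, $0\le d\le1$. Distinct vertices may be at distance zero.

Some steps repeat a random experiment until a checkable condition holds, and so take expected polynomial time. Truncating and restarting gives polynomial time with high success probability. Real numbers are computed to polynomially many bits, which affects only constant factors.

### 1.6 Roadmap

Section 2 treats a single scattered set. Section 3 proves Theorem 2. Section 4 removes the remaining imbalance and proves Theorems 1 and 3.

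## 2 Cutting vertices from a scattered set

Let $C\subseteq V$ be nonempty, let $\varphi$ map $C$ into a Euclidean space, and let $s\ge1$. We call $C$ *$s$-scattered* under $\varphi$ if for every $v\in C$, at most $s$ vertices $u\in C$ satisfy $\|\varphi(u)-\varphi(v)\|<1$. In this section $C$ is $s$-scattered, and
$$\Phi=\sum_{uv\in E:\ u,v\in C}c_{uv}\|\varphi(u)-\varphi(v)\|.$$

**Lemma 1** *For every integer $0\le a=O(\log n)$, one can partition $C$ in expected polynomial time into parts of at most $\max\{2s,2^{-a}|C|\}$ vertices, so that the edges joining different parts have weight $O(\sqrt{a+1})\,\Phi$.*

**Proof:** Define $\sigma$ by $\exp(-1/(8\sigma^2))=4^{-a}/8$, so that $1/\sigma=O(\sqrt{a+1})$. Let $\mu_v$ be the Gaussian density with mean $\varphi(v)$ and covariance $\sigma^2I$.

Proceed in independent rounds. In each round, draw a point $y$ from the density $\frac1{|C|}\sum_{u\in C}\mu_u$, and a uniform $\theta\in[0,1]$. A vertex $v$ is *hit* if $\theta\le\mu_v(y)/\sum_u\mu_u(y)$. The vertices hit for the first time form a new part. Each vertex is hit with probability $1/|C|$ per round, so the expected number of rounds is polynomial.

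Fix $u,v$ and let $D=\|\varphi(u)-\varphi(v)\|$. A round hits both with probability $\omega/|C|$, where, for a standard normal $\xi$,
$$\omega=\int\min\{\mu_u,\mu_v\}=\Pr\big[|\xi|\ge D/(2\sigma)\big].$$
It hits at least one of them with probability $(2-\omega)/|C|$. Hence they share a part with probability $\omega/(2-\omega)$. In particular, they are separated with probability at most $2(1-\omega)\le D/\sigma$.

Call the pair *far* if $D\ge1$. A far pair shares a part with probability at most $\omega\le\exp(-1/(8\sigma^2))=4^{-a}/8$.

By Markov's inequality, with probability at least $1/2$ both of the following hold: the weight cut is at most $4\Phi/\sigma$, and at most $4^{-a}|C|^2/2$ ordered far pairs share a part. Repeat the experiment until they do. A part with $z>2s$ vertices contains at least $z(z-s)>z^2/2$ ordered far pairs, and therefore $z\le2^{-a}|C|$. $\square$

**Lemma 2** *For every integer $0\le i=O(\log n)$, one can compute in expected polynomial time a family $\mathcal F$ of $O(|C|^2)$ subsets of $C$, and a number $0\le g=O(\sqrt{i+1})\,\Phi$, with the following property. For every integer $0\le p\le|C|$ there is a random member $F$ of $\mathcal F$ such that*
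$$\mathbb E|F|=p,\qquad \mathrm{Var}|F|\le2s|C|,\qquad \mathbb E\,\delta(F)\le\frac p{|C|}\big(\delta(C)+g\big)+2^{-i}g.$$

**Proof:** Let $T\ge0$ be the least integer with $2^{-(i+T)}|C|\le2s$. For $t=0,\dots,T$, apply Lemma 1 to $C$ with $a=i+t$. Let $P_t$ be the partition obtained and $g_t$ the weight that it cuts. Set
$$g=4\sum_{t=0}^T2^{-t}g_t=O(\sqrt{i+1})\,\Phi.$$

The parts of the common refinement of $P_0,\dots,P_T$ are called *blocks*. Each has at most $2s$ vertices. Order $C$ lexicographically, first by part of $P_0$, then by part of $P_1$, and so on. The first vertex of a block is its *leader*. Close the order into a circle. For an arc $I$ of consecutive vertices, let $F(I)$ be the union of the blocks whose leaders lie in $I$. The family $\mathcal F$ consists of all the sets $F(I)$, including $\emptyset$ and $C$.

Given $p$, let $I$ be an arc of $p$ vertices with a uniformly random starting point, and let $F=F(I)$. Every vertex lies in $F$ with probability $q=p/|C|$, so $\mathbb E|F|=p$.

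The set $I\setminus F$ lies in the block of the first vertex of $I$, and $F\setminus I$ lies in the block of its last vertex. Thus $\big||F|-p\big|\le\min\{2s,|C|\}$, which gives the variance bound.

Three kinds of edges may leave $F$.

- An edge leaving $C$ does so with probability $q$.
- An edge cut by $P_0$ does so with probability at most $2q$.
- Consider an edge first cut by $P_t$, where $t\ge1$. The leaders of its two endpoints lie in one part of the common refinement of $P_0,\dots,P_{t-1}$. This part is an interval of the order, and since $t-1<T$ it has at most $2^{-(i+t-1)}|C|$ vertices. The edge leaves $F$ only if one of the two ends of $I$ falls between the leaders. This has probability at most $4\cdot2^{-(i+t)}$.

Summing, $\mathbb E\,\delta(F)\le q\,\delta(C)+2qg_0+4\sum_{t\ge1}2^{-(i+t)}g_t$, which is within the stated bound. $\square$

## 3 A pseudo-approximation with small imbalance

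Set
$$h=\lceil\log(16n/k)\rceil,\qquad s=\max\{1,\lfloor k^2/(32n)\rfloor\}.$$
Then $h=O(\log(n/k))$ and $n/s\le64n^2/k^2$. Let $Q=\min\{n,\lceil n^2/B\rceil\}$ if the graph is simple with weights at most 1, and let $Q=n$ otherwise. In both cases $\log(2Q)=O(\log N)$.

### 3.1 Rounding one metric

Given an admissible $d$, the rounding procedure has four stages. The first uses the following known result.

**Fact 3** ([3, Theorem 3.1 and Lemma 3.5]) *Let $(Z,d)$ be a finite metric space whose distances are squared Euclidean distances, and let $\Delta>0$. There is a map $\psi$ from $Z$ into Euclidean space such that $\|\psi(u)-\psi(v)\|\le O(\sqrt{\log(2|Z|)})\,d(u,v)/\Delta$ for all $u,v$, and $\|\psi(u)-\psi(v)\|\ge1$ whenever $d(u,v)\ge\Delta$.*

After squaring, both conditions are linear in the Gram matrix of $\psi$. Such a map can therefore be found by semidefinite programming. We apply the fact after identifying points at distance zero.

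**Embedding stage.** Compute the maps given by the next proposition.

**Proposition 4** *One can compute in expected polynomial time maps $\varphi_0,\dots,\varphi_{h-1}$ from $V$ into Euclidean space such that $\|\varphi_i(u)-\varphi_i(v)\|\ge1$ whenever $d(u,v)>2^{-i-2}$, and*
$$\sum_{uv\in E}c_{uv}\max_{i<h}\,2^{-i}\sqrt{i+1}\,\|\varphi_i(u)-\varphi_i(v)\|=O\Big(\min\big\{\sqrt{mB},\ B\sqrt{h\log(2Q)}\big\}\Big).\tag{1}$$

**Proof:** We give one construction for each term of the minimum.

For the first term, take $\varphi_i(v)=2^{i/2}x_v$. Then $\|\varphi_i(u)-\varphi_i(v)\|=2^{i/2+1}\sqrt{d(u,v)}$, which gives the required separation. Since $i+1\le2^i$, the left side of (1) is at most $2\sum c_{uv}\sqrt{d(u,v)}$. By Cauchy–Schwarz this is at most $2\sqrt{mB}$.

For the second term, we first find a set $Z$ of at most $Q$ vertices with
$$\sum_v\deg(v)\,d(v,Z)\le6B.\tag{2}$$
If $Q=n$, take $Z=V$. Otherwise all weights are at most 1 and $Q\ge n^2/B$, and we form $Z$ by $Q$ independent uniform draws from $V$.

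Fix $v$ of positive degree, and for the analysis mark each draw $u$ with probability $c_{uv}$. No draw is marked with probability at most $e^{-Q\deg(v)/n}$. Conditioned on some draw being marked, the first marked draw equals $u$ with probability $c_{uv}/\deg(v)$. Using $d\le1$ and $xe^{-x}\le1$, we get
$$\deg(v)\,\mathbb E\,d(v,Z)\le\sum_uc_{uv}d(u,v)+n/Q.$$
The right sides sum to at most $3B$. So (2) holds with probability at least $1/2$, and we resample until it does.

Let $z(v)$ be a point of $Z$ nearest to $v$. Let $\psi_i$ be the map of Fact 3 for $Z$ and $\Delta=2^{-i-3}$. With orthonormal vectors $e_v$, define
$$\varphi_i(v)=\big(\psi_i(z(v)),\ 2^{i+4}d(v,Z)\,e_v\big).$$
Suppose that $d(u,v)>2^{-i-2}$. If $d(u,Z)$ or $d(v,Z)$ is at least $2^{-i-4}$, the second components are at distance at least 1. Otherwise $d(z(u),z(v))\ge\Delta$, and the first components are at distance at least 1.

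For all $u,v$, the triangle inequality gives
$$\|\varphi_i(u)-\varphi_i(v)\|\le O\big(2^i\sqrt{\log(2Q)}\big)\big(d(u,v)+d(u,Z)+d(v,Z)\big).$$
By (2), the left side of (1) is $O(B\sqrt{h\log(2Q)})$. $\square$

**Clustering stage.** Let $\rho(v)$ be the least radius for which the closed ball around $v$ contains at least $s$ vertices. Scan the vertices in nondecreasing order of $\rho$. Make $v$ a *center* if its ball of radius $\rho(v)$ is disjoint from the corresponding balls of all earlier centers. The set $W$ of centers satisfies
$$|W|\le n/s,\qquad d(v,W)\le2\rho(v)\quad\text{for all }v.\tag{3}$$

Choose a uniformly random order of $W$ and an independent uniform $\beta\in[1,2)$. For $0\le i\le h$, put $r_i=\beta2^{-i}$. Let $f_i(v)$ be the first center in the order that lies within distance $r_i$ of $v$, and let $f_i(v)=\bot$ if there is none. Note that $f_0$ is the same center for all vertices, and that once $f_i(v)=\bot$, the same holds for all larger $i$.

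The *address* of $v$ is the sequence $f_0(v),\dots,f_h(v)$ with the entries $\bot$ deleted. The nonempty prefixes of addresses form a rooted tree with at most $n(h+1)$ nodes. For a node $\tau$ we use the following notation:

- $i(\tau)$ is its depth, the root having depth 0;
- $w_\tau$ is its last entry, and $\tau'$ is its parent;
- $V_\tau$ is the set of vertices whose address begins with $\tau$;
- $C_\tau$, the *cloud* of $\tau$, is the set of vertices whose address equals $\tau$.

Every $v\in V_\tau$ satisfies $d(v,w_\tau)\le r_{i(\tau)}$. Since $V_\tau$ is nonempty and contained in $V_{\tau'}$, we have $d(w_\tau,w_{\tau'})\le3r_{i(\tau)}$.

Let $r(u,v)=r_i$ for the least $i\le h$ with $f_i(u)\ne f_i(v)$, and let $r(u,v)=0$ if there is no such $i$. Write $H=\sum_{l=1}^{|W|}1/l$. By (3), $H=O(h)$. The next bound is the argument of [6, 12].

**Proposition 5** *For all $u,v$, we have $\mathbb E\,r(u,v)\le2H\,d(u,v)$.*

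**Proof:** Number the centers $w_1,w_2,\dots$ so that $a_l=\min\{d(w_l,u),d(w_l,v)\}$ is nondecreasing. Let $a'_l$ be the corresponding maximum, so that $a'_l-a_l\le d(u,v)$.

Suppose that $f_i(u)\ne f_i(v)$. Among the centers within distance $r_i$ of $u$ or $v$, let $w_l$ come first in the random order. It is not within distance $r_i$ of both, so $r_i\in[a_l,a'_l)$. It also precedes $w_1,\dots,w_{l-1}$, an event that has probability $1/l$ and is independent of $\beta$.

The radius $r_i$ has density $2^i$ on $[2^{-i},2^{1-i})$, and these intervals are disjoint. Hence
$$\sum_i\mathbb E\big[r_i\cdot\mathbf 1\{r_i\in[a_l,a'_l)\}\big]\le2(a'_l-a_l)\le2d(u,v).$$
Multiply by $1/l$ and sum over $l$. $\square$

We repeat the random choices until
$$\sum_{uv\in E}c_{uv}\,r(u,v)\le4HB.\tag{4}$$
Each attempt succeeds with probability at least $1/2$.

**Ordering stage.** Call a node $\tau$ *shallow* if $i(\tau)<h$ and $C_\tau\ne\emptyset$. For each shallow node, apply Lemma 2 to $C_\tau$ with $i=i(\tau)$ and $\varphi=\varphi_i$. This gives a family $\mathcal F_\tau$ and a number $g_\tau$. For all other nodes set $\mathcal F_\tau=\{\emptyset\}$. The next proposition shows that Lemma 2 applies.

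**Proposition 6** *The cloud of a shallow node of depth $i$ is $s$-scattered under $\varphi_i$. If $s=1$, there are no shallow nodes.*

**Proof:** A vertex $v$ of such a cloud has $f_{i+1}(v)=\bot$, so $d(v,W)>2^{-i-1}$. By (3), $\rho(v)>2^{-i-2}$. Thus fewer than $s$ vertices, counting $v$ itself, lie within distance $2^{-i-2}$ of $v$. This is impossible if $s=1$. By Proposition 4, all remaining vertices are mapped to distance at least 1 from $\varphi_i(v)$. $\square$

**Combining stage.** A *plan* assigns to each node $\tau$ a color $\lambda_\tau$, blue or red, and a set $F_\tau\in\mathcal F_\tau$. It gives the vertices of $C_\tau\setminus F_\tau$ the color $\lambda_\tau$, and those of $F_\tau$ the opposite color. This defines a cut of $G$. The *price* of the plan is
$$\sum_{\tau\ne\text{root}:\ \lambda_\tau\ne\lambda_{\tau'}}\delta(V_\tau)+\sum_\tau\delta(F_\tau).$$
The vertices whose color differs from that of the root form the symmetric difference of the sets $V_\tau$ and $F_\tau$ appearing in this expression. Hence the size of the cut is at most the price.

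Compute a cheapest plan of imbalance at most $k$, if one exists. This is a dynamic program over the tree. For each node $\tau$, each color of $\tau$ and each number of blue vertices in $V_\tau$, store the least price incurred within the subtree. The table of a node is obtained by listing $\mathcal F_\tau$ and then merging in the tables of its children one at a time.

### 3.2 What the rounding achieves

For a real function $y$ on unordered pairs of vertices, with $y(v,v)=0$, let $q_\tau(y)$ be the average of $y(v,w_\tau)$ over $v\in C_\tau$. Define
$$L(y)=\sum_{\tau\ne\text{root}}\delta(V_\tau)\,y(w_\tau,w_{\tau'})+\sum_{\tau\text{ shallow}}\Big(q_\tau(y)\big(\delta(C_\tau)+g_\tau\big)+2^{-i(\tau)}g_\tau\Big),$$
$$R(y)=\sum_{\tau:\ i(\tau)=h}\ \sum_{v\in C_\tau}y(v,w_\tau).$$
Both are affine functions of $y$. Their coefficients, including the constant term, are nonnegative and known to the algorithm.

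**Proposition 7** *We have $R(d)\le k/8$ and $L(d)\le A$, for an explicit number*
$$A=O\Big(hB+\min\big\{\sqrt{mB},\ B\sqrt{h\log(2Q)}\big\}\Big)=O(\alpha_kb)$$
*that does not depend on $d$.*

**Proof:** First, $R(d)\le nr_h\le2n2^{-h}\le k/8$. We bound the terms of $L(d)$ in three groups.

An edge $uv$ leaves at most two sets $V_\tau$ of each depth $i$, and does so only if $r_i\le r(u,v)$. Since $d(w_\tau,w_{\tau'})\le3r_{i(\tau)}$ and the radii halve with each level, the first sum of $L(d)$ is at most $12\sum c_{uv}r(u,v)$.

If $uv$ leaves the cloud of a shallow node of depth $i$, then $f_{i'}(u)\ne f_{i'}(v)$ for some $i'\le i+1$. Hence $r_i\le2r(u,v)$. An edge leaves at most two clouds, and $q_\tau(d)\le r_{i(\tau)}$. The terms $q_\tau(d)\delta(C_\tau)$ therefore sum to at most $4\sum c_{uv}r(u,v)$. By (4), these first two groups contribute $O(hB)$.

The remaining terms sum to at most $3\sum_\tau2^{-i(\tau)}g_\tau$. Each edge lies inside at most one cloud. So the bound on $g_\tau$ in Lemma 2 shows that this is at most a constant times the left side of (1). $\square$

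**Proposition 8** *If $R(d^*)\le k/2$, then some plan has imbalance at most $k$ and price at most $2L(d^*)$.*

**Proof:** Give each node $\tau$ the color that $w_\tau$ has in the optimal bisection. For a shallow node, let $p_\tau=|C_\tau|\,q_\tau(d^*)$. This is the number of vertices in its cloud whose optimal color differs from that of $w_\tau$. Choose the sets $F_\tau$ independently, according to Lemma 2 with $p=p_\tau$. The expected price is at most $L(d^*)$.

In the cloud of a shallow node, the expected number of blue vertices equals their number in the optimal bisection. In the clouds of depth $h$, exactly $R(d^*)$ vertices receive a color other than their optimal one. The expected total number of blue vertices is therefore within $k/2$ of $n/2$.

If $s=1$, this total is not random, by Proposition 6. Otherwise its variance is at most $2sn\le k^2/16$. By Chebyshev's inequality, it deviates from its mean by more than $k/2$ with probability at most $1/4$. By Markov's inequality, the price exceeds $2L(d^*)$ with probability at most $1/2$. Some outcome avoids both events. $\square$

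### 3.3 Finding a good metric

**Proof of Theorem 2:** We run the ellipsoid method [16] on functions $y\in\mathbb R^{\binom n2}$, starting from a ball that contains the unit cube. Let $X(y)$ be the matrix with entries $1-2y(u,v)$. Then $y$ is admissible exactly when $X(y)$ is positive semidefinite, the triangle inequalities hold, and $\sum c_{uv}y(u,v)\le B$.

Let $\eta=B/(16m)\le1/4$. For the analysis, let $K$ be the cube of all $y$ with
$$\big|y(u,v)-(1-\eta)d^*(u,v)-\eta/2\big|\le\eta/(8n)\quad\text{for all }u\ne v.$$
Every $y\in K$ satisfies $y\ge\frac34d^*$ pointwise. It is also admissible:

- We have $X(y)=(1-\eta)X(d^*)+\eta I+Y$, where the entries of $Y$ are at most $\eta/(4n)$ in absolute value. So $X(y)$ is positive semidefinite.
- On distinct pairs, $y-(1-\eta)d^*$ takes values in $[3\eta/8,5\eta/8]$, so it is a metric. Hence $y$ satisfies the triangle inequality.
- We have $\sum c_{uv}y(u,v)\le b+\eta m\le B$.

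Let $d$ be the center of the current ellipsoid. If $d$ is not admissible, a violated constraint separates it from $K$. If it is admissible, run the rounding procedure. If the procedure finds a plan of imbalance at most $k$ and price at most $8A$, output its cut and stop.

Otherwise, consider the affine function
$$\Lambda(y)=L(y)/A+8R(y)/k.$$
Proposition 7 gives $\Lambda(d)\le2$. On the other hand, $\Lambda(d^*)>4$. Indeed, if $\Lambda(d^*)\le4$, then $R(d^*)\le k/2$ and $L(d^*)\le4A$, and by Proposition 8 we would have stopped. All coefficients of $\Lambda$ are nonnegative, so $\Lambda(y)\ge\frac34\Lambda(d^*)>3$ on $K$. The inequality $\Lambda(y)\ge3$ thus separates $d$ from $K$.

The cube $K$ is never cut, and its side is $\eta/(4n)$. The volume argument of the ellipsoid method shows that the algorithm stops within $\mathrm{poly}(n,\log(1/\eta))$ iterations. Its output has imbalance at most $k$ and size at most $8A=O(\alpha_kb)$.

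For an incorrect guess of $B$, each rounding still takes expected polynomial time, and any output still has imbalance at most $k$. We abandon a guess if it exceeds the iteration bound or produces an unsatisfiable inequality. $\square$

## 4 From small imbalance to a bisection

Both algorithms below apply Theorem 2 with $k=n/2^a$ for every $a=1,\dots,a_{\max}$, where $a_{\max}=\lfloor\log n\rfloor+1$. They balance each resulting cut and return the best bisection. For $a=a_{\max}$ we have $1/2\le k<1$, so the cut is already a bisection.

In both subsections, $U$ is the larger side of the cut and $j=|U|-n/2\le k$.

### 4.1 Ratios in terms of $m/b$

**Balancing stage.** As in [14], transfer to the other side the $j$ vertices of $U$ that have the least degrees.

**Proof of Theorem 1:** The degrees in $U$ sum to at most $2m$, and $|U|\ge n/2$. The balancing stage therefore adds at most $4km/n$ to the cut.

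A random bisection cuts each edge with probability $n/(2n-2)\le2/3$, so $m/b\ge3/2$. Consider
$$a=\min\{\lceil\log(m/b)\rceil,\ a_{\max}\}.$$
Either $4km/n\le4b$, or no balancing is needed. By Theorem 2, the approximation ratio is
$$O\Big(a+\min\big\{\sqrt{m/b},\ \sqrt{a\log N}\big\}\Big).$$

Since $a=O(\log n)$ and $N\le n$, this is $O(\sqrt{a\log n})$. That gives both $O(\log n)$ and the first ratio. Since $a=O(\sqrt{m/b})$, the second ratio follows. In a simple graph with weights at most 1 we have $m\le n^2$, so both $a$ and $\log N$ are $O(\log(n^2/b))$. The ratio is then $O(\sqrt{a\log(n^2/b)})$, which gives the third. $\square$

### 4.2 Graphs with small separators

We use the following result of [4]. There are a constant $\kappa>0$ and a randomized polynomial-time algorithm that, given a weighted graph on $t\ge2$ vertices, finds a cut with at least $\kappa t$ vertices on each side. The size of this cut is $O(\sqrt{\log t})$ times the least size of a cut with at least $t/3$ vertices on each side.

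**Balancing stage.** Split the subgraph induced on $U$ recursively with this algorithm, down to single vertices. Order $U$ so that every piece of the recursion is an interval, and close the order into a circle. Among all arcs of $j$ vertices, transfer the one with the least weight of edges to the rest of $U$.

**Lemma 9** *Under the hypothesis of Theorem 3, this stage adds $O(\sqrt{\log n}\cdot M(j/n)^\gamma)$ to the size of the cut.*

**Proof:** We may assume $j\ge1$. Splitting a piece $P$ cuts weight at most $M'(|P|/n)^\gamma$, where $M'=O(\sqrt{\log n})\,M$. The endpoints of an edge cut in this split are fewer than $|P|$ positions apart. A uniformly random arc of $j$ vertices separates them with probability at most $2\min\{|P|,j\}/|U|$. The expected weight between the arc and the rest of $U$ is thus at most
$$\frac{2M'}{|U|\,n^\gamma}\sum_P|P|^\gamma\min\{|P|,j\}=\frac{2M'}{|U|\,n^\gamma}\sum_{v\in U}\ \sum_{P\ni v}|P|^{\gamma-1}\min\{|P|,j\}.$$

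Each piece containing $v$ has at most $1-\kappa$ times as many vertices as the previous one. A piece with $|P|\le j$ contributes $|P|^\gamma$ to the inner sum, and a larger piece contributes $j|P|^{\gamma-1}$. As $0<\gamma<1$, both kinds of terms are dominated by geometric series with sum $O(j^\gamma)$. The best arc is no worse than the average. $\square$

**Proof of Theorem 3:** Consider $a=\min\{\lceil\gamma^{-1}\log(2+M/b)\rceil,\ a_{\max}\}$. The cut from Theorem 2 has size $O(b\sqrt{a\log n})$. Either it is already a bisection, or $M(k/n)^\gamma\le b$. In the latter case, Lemma 9 shows that balancing adds $O(b\sqrt{\log n})$. The algorithm does not need to know $M$. $\square$

## References

[1] A. Anand, E. Kipouridis, and K. Węgrzycki. Counting over unbreakable decompositions: a single-exponential parameterized algorithm for minimum bisection. arXiv:2611.08202, 2026.

[2] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.*, 58(1), 1999.

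[3] S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *J. Amer. Math. Soc.*, 21(1), 2008. Numbering as in arXiv:math/0508154.

[4] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

[5] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. *SIAM J. Comput.*, 43(2), 2014.

[6] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[7] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[8] T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. In *ESA*, 2006.

[9] S. Chawla, A. Gupta, and H. Räcke. Embeddings of negative-type metrics and an improved approximation to generalized sparsest cut. In *SODA*, 2005.

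[10] E. Chlamtac, K. Makarychev, and Y. Makarychev. How to play unique games using embeddings. In *FOCS*, 2006.

[11] M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, and K. Talwar. Vertex sparsifiers: new results from old techniques. *SIAM J. Comput.*, 43(4), 2014.

[12] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.*, 69(3), 2004.

[13] U. Feige and R. Krauthgamer. A polylogarithmic approximation of the minimum bisection. *SIAM J. Comput.*, 31(4), 2002.

[14] U. Feige, R. Krauthgamer, and K. Nissim. Approximating the minimum bisection size. In *STOC*, 2000.

[15] K. Fox, P. N. Klein, and S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. In *STOC*, 2015.

[16] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

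[17] V. Guruswami, Y. Makarychev, P. Raghavendra, D. Steurer, and Y. Zhou. Finding almost-perfect graph bisections. In *ICS*, 2011.

[18] V. Guruswami and A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746, 2011.

[19] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.

[20] R. Krauthgamer, J. Naor, and R. Schwartz. Partitioning graphs into balanced components. In *SODA*, 2009.

[21] S. Kumabe. Single-exponential FPT algorithms for minimum bisection and matching cut via a new unbreakable decomposition. arXiv:2611.05982, 2026.

[22] J. R. Lee. On distance scales, embeddings, and efficient relaxations of the cut cone. In *SODA*, 2005.

[23] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44(1), 1997.

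[24] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[25] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012. Numbering as in arXiv:1011.2586.

[26] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.
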